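# One Self-Squaring Attention Head for Exact In-Context Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

How simple can a linear-attention Transformer be if it must return the $k$th gradient-descent iterate exactly? Li et al. [2026] proved that the required depth is $\Theta(\log k)$, both for a supplied quadratic objective and for a regression prompt. We give a shorter, self-contained proof of this theorem with all of its resource bounds. The upper bound rests on one identity. A single head, together with its residual connection, multiplies selected rows of the state by a matrix $M$ and causes the next layer to multiply by $M^2$. In both input formats a gradient step is multiplication by a matrix, so switching one value block according to the binary digits of $k$ completes the computation. The network has $\lfloor\log_2k\rfloor+1$ layers, one head, width at most $4d$ in dimension $d$, and weights in $\{0,\pm1\}$.

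## 1 Introduction

A Transformer can solve a regression problem from examples placed in its prompt [Garg et al., 2022]. One explanation of this in-context learning (ICL) is that the forward pass runs gradient descent (GD), since a linear-attention layer can execute a GD step [von Oswald et al., 2023]. Li et al. [2026] showed that the outcome of $k$ steps can be computed exactly with $O(\log k)$ layers, and that this order is optimal.

Their lower bound is a short degree count. Most of their proof concerns the upper bound, which uses five kinds of layer and nine different heads across the two input formats. *Can one head, verified once, do all of this work?*

**Our result.** It can. We exhibit a head whose action on the tokens is squared from each layer to the next. Layer $\ell$ can therefore apply $2^\ell$ gradient steps, and the $\ell$th binary digit of $k$ decides whether the output block receives them. The two input formats differ only in how the tokens are initialized.

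**Contributions.** The simplification has three parts.

❶ **One lemma for the whole construction.** Lemma 4 replaces the separate doubling, increment and readout arguments by one matrix identity. It needs no geometric-sum register and no case analysis over sending and receiving tokens.

❷ **Regression without forming moments.** The same lemma acts directly on the row of regression residuals. The network needs no layer to assemble the covariance and none to pair the iterate with the query.

❸ **The full theorem with fewer resources.** Depth, heads, width, token count and weight norms all match or improve on those of Li et al. [2026] (Table 1).

## 2 Background and Motivation

### 2.1 Background

**Gradient descent inside attention.** Tracking GD through a row of residuals, with the prediction in the query position, is due to von Oswald et al. [2023]; see also Ahn et al. [2023]. The GD++ method of von Oswald et al. lets one head update both covariates and labels. Vladymyrov et al. [2024] and Lutz et al. [2025] prove second-order convergence for that update, and Giannou et al. [2024] implement the inversion iteration of Schulz [1933] with two heads. These fast methods aim at the least-squares solution rather than a prescribed GD iterate.

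**Repeated squaring.** Our algorithm is classical right-to-left binary exponentiation [Knuth, 1997, §4.6.3], combined with the standard representation of an affine map by an augmented matrix. Sanford et al. [2024] use doubling and binary digits to follow pointers with softmax attention. Cheng et al. [2025, §3.4] double the length of a series for the Laplacian pseudoinverse at each layer, using one linear head and an extra linear map on the skip connection. Roy and Karmakar [2026] update a matrix power and an accumulator with separate heads, reaching exponents $2^s$ and $2^s-1$ in a model with feedforward sublayers.

**Depth and polynomial degree.** Our lower bound is the degree argument of Li et al. [2026]. Gai et al. [2026] use the same argument and attain the resulting depth for general Gram-polynomial maps. Their width and total head count grow with the degree of the target, whereas the width here must be independent of $k$.

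### 2.2 The Gap and Our Motivation

**The gap.** The closest proof is that of Li et al. [2026, Appendix B]. With $A=I-\eta\Sigma$, it maintains $A^m$ and $\sum_{t<m}A^t$. Two heads double $m$, two others increment it, and a fifth applies the result to the linear term. Regression prompts take three more heads to form moments and one to evaluate the prediction.

**Our motivation.** We start from the first of their doubling heads. From it we borrow the coordinate tokens, the subtraction of the identity in the score to cancel the residual, and the signed key and query blocks that keep the weight norms small. Our observation is that a factored version of this head, applied to the matrix of an entire GD step, makes the other eight unnecessary.

## 3 The Gradient Descent Endpoint as a Target

### 3.1 Tasks and Architecture

**Quadratic inputs.** Fix $d,k\ge1$ and $\eta>0$. For a symmetric positive-definite (SPD) matrix $\Sigma\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$, GD on $\frac12w^\top\Sigma w-g^\top w$ is

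$$w_0=0,\qquad w_{t+1}=(I-\eta\Sigma)w_t+\eta g. \tag{1}$$

The network receives $(\Sigma,g)$ and must return $w_k$.

**Regression inputs.** The network receives $N\ge1$ demonstrations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and a query $x_q\in\mathbb R^d$. Collect the demonstrations in $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$. GD on $\|Xw-y\|^2/(2N)$ is (1) with $\Sigma=X^\top X/N$, possibly singular, and $g=X^\top y/N$. The network must return $x_q^\top w_k$.

**Network architecture.** We write the model of Li et al. [2026] in matrix form. The $n$ tokens are the columns of $Z\in\mathbb R^{d_{\rm model}\times n}$, and a layer with $H$ heads is

$$Z\longmapsto Z+\sum_{h=1}^H\big(W_V^{(h)}Z\big)\big(W_K^{(h)}Z\big)^\top\big(W_Q^{(h)}Z\big). \tag{2}$$

The weights are square matrices and may change between layers. There is no mask, normalization or MLP. The initial state is affine in the input, and the output is a fixed linear function of the last token. The same weights must serve every instance.

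We write $(A;B)$ for blocks stacked vertically and $[\,A\ \ B\,]$ for blocks placed side by side. A *signed selector* is a matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry per row. Its entrywise maximum norm and its induced infinity norm are at most one.

### 3.2 The Endpoint as a Polynomial

Unrolling (1) gives $w_k=\eta\sum_{t<k}(I-\eta\Sigma)^tg$, a polynomial map defined for all $(\Sigma,g)$. Summing along an eigenvector shows that

$$\Sigma v=g=\sigma v\quad\Longrightarrow\quad w_k=p_k(\sigma)\,v,\qquad p_k(\sigma)=1-(1-\eta\sigma)^k. \tag{3}$$

The polynomial $p_k$ has degree $k$.

**Problem 1 (Exact depth; Li et al., 2026).** For each input format, find the least depth $L^*(k)$ at which some network (2) returns the required output on every instance.

## 4 Logarithmic Depth from a Single Head

### 4.1 The Degree Ceiling

**Lemma 2 (Degree ceiling).** *After $L$ layers, every state entry and every output coordinate is a polynomial of total degree at most $3^L$ in the input.*

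*Proof.* The initial entries have degree at most one, the map (2) has degree at most three in $Z$, and the readout is linear. □

### 4.2 Necessary Depth

**Theorem 3 (Lower bounds).** *Consider an $L$-layer network with any width, head count and number of tokens.*

*(a) If its input is a scalar $\sigma$ and it returns $p_k(\sigma)$ on a nondegenerate interval, then $3^L\ge k$.*

*(b) If it returns $w_k$ on a set of quadratic inputs with nonempty interior in $\mathrm{Sym}_d\times\mathbb R^d$, then $3^L\ge k$.*

*(c) If it returns $x_q^\top w_k$ on a set of regression inputs with nonempty interior, then $3^L\ge2k+1$.*

*Proof.* In each case the output and the target are polynomials that agree on a nonempty open set, so they agree everywhere. By Lemma 2, the target has degree at most $3^L$ along every line in the input space. This proves (a).

For (b), take the line $\Sigma=sI$, $g=se_1$. By (3) the target is $p_k(s)e_1$, of degree $k$.

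For (c), take the line $x_i=x_q=se_1$, $y_i=s$ for all $i$. Then $\Sigma e_1=g=s^2e_1$, so by (3) the target is $s\,p_k(s^2)$, of degree $2k+1$. □

### 4.3 Sufficient Depth

#### 4.3.1 A head that squares its own action

**Lemma 4 (Powering Lemma).** *For all $d,r,k\ge1$ there is a one-head network of depth $\lfloor\log_2k\rfloor+1$ and width $3d+r$, whose weights are signed selectors, with the following property. Let $K,U,B\in\mathbb R^{d\times n}$ satisfy $UK^\top=I_d$, and let $Y\in\mathbb R^{r\times n}$. From the initial state $(K;\,U;\,U+B;\,Y)$, the network reaches a state whose last block is*

$$YT^k,\qquad\text{where }T=I_n+K^\top B.$$

*Proof.* Write $k=\sum_{\ell=0}^{L-1}b_\ell2^\ell$ with $b_\ell\in\{0,1\}$ and $L=\lfloor\log_2k\rfloor+1$. Layer $\ell$ uses the signed selectors that act on a state $Z=(K;U;P;R)$ by

$$W_KZ=(K;K;0;0),\qquad W_QZ=(P;-U;0;0),\qquad W_VZ=(0;0;P;b_\ell R).$$

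Put $M=I+K^\top(P-U)$. The score matrix $(W_KZ)^\top(W_QZ)$ is $M-I$, so the layer (2) is

$$(K;\,U;\,P;\,R)\longmapsto(K;\,U;\,PM;\,RM^{b_\ell}).$$

Since $UK^\top=I$, we have $UM=P$, and hence $PM-U=(P-U)(M+I)$. The matrix $M$ of the next layer is therefore

$$I+K^\top(PM-U)=I+(M-I)(M+I)=M^2. \tag{4}$$

Layer $0$ has $M=T$, so layer $\ell$ has $M=T^{2^\ell}$. The last block ends as $Y\prod_\ell T^{b_\ell2^\ell}=YT^k$. □

It remains to write a GD step as such a matrix $T$.

#### 4.3.2 The endpoint of a quadratic

**Theorem 5 (Quadratic inputs).** *There are an affine encoding of $(\Sigma,g)$, with $d$ workspace tokens and one output token, and a network with*

$$L=\lfloor\log_2k\rfloor+1,\qquad H=1,\qquad d_{\rm model}=4d$$

*that returns $w_k$ for every $\Sigma$ and $g$. All of its weights are signed selectors.*

*Proof.* Apply Lemma 4 with $n=d+1$, $r=d$ and

$$K=U=Y=[\,I_d\ \ 0\,],\qquad B=\eta\,[\,-\Sigma\ \ g\,].$$

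The initial state is affine in $(\Sigma,g)$, we have $UK^\top=I_d$, and

$$T=\begin{pmatrix}I-\eta\Sigma&\eta g\\0&1\end{pmatrix}.$$

By (1), $T(w_t;1)=(w_{t+1};1)$. The last column of $T^k$ is thus $T^k(0;1)=(w_k;1)$, and the last column of $YT^k$ is $w_k$. □

**Corollary 6 (Exact depth).** *On the family of all SPD quadratics,*

$$\lceil\log_3k\rceil\le L^*(k)\le\lfloor\log_2k\rfloor+1.$$

*In particular, $L^*(k)=\Theta(\log k)$.*

*Proof.* The SPD matrices are open in $\mathrm{Sym}_d$, so Theorem 3(b) applies. Theorem 5 gives the other inequality. □

#### 4.3.3 The prediction from a regression prompt

**Theorem 7 (Regression inputs).** *There are an affine encoding of $(X,y,x_q)$, with $N$ demonstration tokens, $d$ constant workspace tokens and one query token, and a network with*

$$L=\lfloor\log_2k\rfloor+1,\qquad H=1,\qquad d_{\rm model}=3d+1$$

*that returns $x_q^\top w_k$ on every prompt. All of its weights are signed selectors. By Theorem 3(c), it follows that $L^*(k)=\Theta(\log k)$ for this format as well.*

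*Proof.* Order the tokens as demonstrations, workspace, query, and set

$$K=[\,X^\top\ \ I_d\ \ 0\,],\qquad U=[\,0\ \ I_d\ \ 0\,],\qquad B=-\tfrac{\eta}{N}\,[\,X^\top\ \ 0\ \ x_q\,].$$

Then $UK^\top=I_d$. Consider the row vectors

$$Y_t=[\,(Xw_t-y)^\top\ \ 0\ \ x_q^\top w_t\,].$$

We have $Y_tK^\top=(Xw_t-y)^\top X$, so the GD step reads $(w_{t+1}-w_t)^\top=-\frac{\eta}{N}Y_tK^\top$. Consequently

$$Y_tT=Y_t+Y_tK^\top B=Y_t+(w_{t+1}-w_t)^\top[\,X^\top\ \ 0\ \ x_q\,]=Y_{t+1}.$$

Apply Lemma 4 with $r=1$ and $Y=Y_0=[\,-y^\top\ \ 0\ \ 0\,]$. The initial state is affine in the prompt, and its workspace columns are the constants $(e_j;e_j;e_j;0)$. The last row of the final state is $Y_0T^k=Y_k$, whose last entry is $x_q^\top w_k$. □

**Recovering the original statements.** Adding zero coordinates, zero heads or layers with zero weights does not change the output. Padding our networks in this way gives exactly the parameters in Theorems 5 and 7 of Li et al. [2026], as Table 1 shows. Their Theorem 3 and the converse in their Theorem 7 are parts (a) and (c) of our Theorem 3. Their Corollary 6 is our Corollary 6.

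Table 1: **Resources of the exact constructions.** Here $\nu(k)\ge1$ is the number of ones in the binary expansion of $k$. The weight bound holds in both the entrywise maximum norm and the induced infinity norm. Token counts are the same in the two papers.

| Input | Construction | Depth | Heads per layer | Width | Weight bound | Head designs |
|---|---|---|---|---|---|---|
| Quadratic | Li et al. | $\lfloor\log_2k\rfloor+\nu(k)$ | 2 | $6d$ | $\max(1,\eta)$ | 5 |
| Quadratic | Theorem 5 | $\lfloor\log_2k\rfloor+1$ | 1 | $4d$ | 1 | 1 |
| Regression | Li et al. | $\lfloor\log_2k\rfloor+\nu(k)+2$ | 3 | $8d+3$ | $\max(1,\eta)$ | 9 |
| Regression | Theorem 7 | $\lfloor\log_2k\rfloor+1$ | 1 | $3d+1$ | 1 | 1 |

### Limitations and Scope

The results concern unmasked linear attention in exact arithmetic. Our affine encodings differ from those of Li et al. [2026]. They contain the constant $\eta$ or $\eta/N$ and do not depend on $k$. The upper and lower bounds on depth still differ by a constant factor. We do not revisit the separate results of that paper on uniform approximation and prediction risk, and we make no claim about what training finds.

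## 5 Conclusion

The logarithmic depth of exact in-context GD follows from two facts about a linear-attention layer. It is cubic, which gives the lower bound. It can square its own action, as in (4), which gives the upper bound for both input formats. All layers share their key and query weights, and each layer depends on $k$ through a single bit.

## A Regression without Workspace Tokens

This appendix is not needed for the results above. It shows that the workspace in Theorem 7 can be dropped if the weights may grow with $k$.

**Proposition 8 (No workspace).** *There is a one-head network of depth $\lfloor\log_2k\rfloor+1$ and width $2d+1$, with weights of magnitude at most $k$, that returns $x_q^\top w_k$ from an affine encoding with only the $N$ demonstration tokens and the query token.*

*Proof.* Delete the workspace columns from $K$, $B$ and $Y_t$ in the proof of Theorem 7. The same calculation gives $Y_tT=Y_{t+1}$ for $T=I+K^\top B$. Start from $(K;B;Y_0)$, and let layer $\ell$ act on $Z=(K;C;R)$ by

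$$W_KZ=(K;0;0),\qquad W_QZ=(2^\ell C;0;0),\qquad W_VZ=(0;\tfrac12C;b_\ell R),$$

where the $b_\ell$ are the binary digits of $k$, so that $2^\ell\le k$. With $M=I+2^\ell K^\top C$, the layer sends $C$ to $\frac12C(M+I)$ and $R$ to $RM^{b_\ell}$. The next layer's matrix is $I+2^\ell K^\top C(M+I)=M^2$. Since $M=T$ at layer $0$, the last row ends as $Y_0T^k=Y_k$, whose last entry is $x_q^\top w_k$. □
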